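# Optimal testing and estimation of the sparsity when the noise level is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\theta\in\mathbb R^n$ is observed in Gaussian noise of unknown variance. For every pair $(k,\Delta)$, we determine up to constants the minimax separation distance for testing $\|\theta\|_0\le k$ against $(k+\Delta)$-sparse alternatives. One estimator of $\|\theta\|_0$, which is a lower confidence bound for every $\theta$ and every noise level, attains all these distances at once. Earlier rates required a polynomially sparse null hypothesis and a limited proportion of non-zero coordinates. Beyond that range, the exponent jumps infinitely often, each jump has its own critical exponent, and dense null hypotheses produce two further terms. For signal detection, we find the exact limit of the minimax risk between consecutive jumps. We also show that a loss of order $\log^2 n$ is unavoidable for unknown sub-Gaussian noise, which answers a question of Carpentier and Verzelen.

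## 1 Introduction

Counting the non-zero coordinates of a noisy vector is the simplest case of inferring the complexity of a parameter. It underlies the estimation of the proportion of true effects in large-scale testing, and the question of whether a trait has few or many genetic causes. In such applications the noise level is rarely known and the signal may be dense. These difficulties interact, because many small effects resemble additional noise.

We work in the model
$$Y_i=\theta_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard normal variables, and $\theta\in\mathbb R^n$ and $\sigma>0$ are unknown. Carpentier and Verzelen [4] reduced the estimation of $\|\theta\|_0$ to testing all hypotheses $\|\theta\|_0\le k$, and solved both problems for known $\sigma$. We solve them for unknown $\sigma$, with no restriction on the sparsity.

### 1.1 Sparsity testing and separation distances

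Order the coordinates so that $|\theta_{(1)}|\ge\dots\ge|\theta_{(n)}|$. The squared distance from $\theta$ to the $k$-sparse vectors is $D_k^2(\theta)=\sum_{i>k}\theta_{(i)}^2$. For $0\le k<n$ and $1\le\Delta\le n-k$, consider
$$H_0:\ \|\theta\|_0\le k\qquad\text{versus}\qquad H_1:\ \|\theta\|_0\le k+\Delta,\quad D_k(\theta)\ge\rho\sigma,$$
with $\sigma>0$ arbitrary in both. The risk of a test is the sum of its worst type I and type II error probabilities. For $\gamma\in(0,1/2]$, let $\rho_\gamma^*[k,\Delta]$ be the infimum of those $\rho$ for which some test has risk at most $\gamma$.

Throughout, we write
$$s=k+\Delta,\quad z_0=n-k,\quad z_1=n-s,\quad K=k\vee\sqrt n,\quad p=K/n,\quad L=\log(eK/\sqrt n).$$
For known $\sigma$, the squared minimax distance is of order
$$\mathcal R_0(k,\Delta)=\begin{cases}\Delta\,(\ell\wedge \ell^2/L),\quad \ell=\log(eK/\Delta),&\Delta\le K,\\ K/L,&\Delta>K,\end{cases}$$
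by [4, Theorem 1 and Corollary 1]. In particular,
$$\rho_\gamma^{*2}[k,\Delta]\ge c\,\mathcal R_0(k,\Delta).\tag{1}$$
The lower bound for known $\sigma$ is the only result of [4] that our proofs use.

### 1.2 Contribution

1. We determine $\rho^*_\gamma[k,\Delta]$ for all $k$ and $\Delta$, with constants depending only on $\gamma$ (Theorems 1 and 2).
2. We compute the limiting minimax risk of detection at every non-critical proportion of non-zero coordinates (Theorem 3).
3. We construct one sparsity estimator that is optimal for all $(k,\Delta)$ simultaneously and needs no information on $\sigma$ (Theorem 4).
4. We settle the question on sub-Gaussian noise raised in [4, Section 5.1] (Proposition 1).

### 1.3 Related literature

**Sparsity testing.** For unknown $\sigma$, the rates in [4] cover $k\le n^{1-\eta}$ with fixed $\eta>0$, and $k+\Delta\le cn$ with a small constant $c$. For $k=0$ they cover any fixed proportion below $1/3$. Above $1/3$, that paper gives a lower bound of order $n^{5/6}$ and no matching upper bound. It does not construct a sparsity estimator for unknown $\sigma$. Linear regression is treated in [5].

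**Inference on the null distribution.** The minimax rate for estimating $\sigma$ is known when fewer than half of the coordinates are non-zero [6, 9]. The closest recent work is by Wang, Chai and Gao [12], on adaptive confidence intervals for an unknown null mean. By moment matching, they show that their lower bound changes exponent at contamination levels $1/3$ and $7/15$. Using positivity constraints on the characteristic function, they obtain an upper bound up to level $1/3$. The first two of our thresholds therefore already appear in [4, 12], in lower bounds.

**Tools.** Minimizing a complexity over a confidence band is an idea of Donoho [7]. One of our constraints is a variant of Higher Criticism [8]. Moment matching through duality comes from [10, 3], and Gauss quadrature is used for lower bounds on Gaussian mixtures in [13]. The description of the largest atom compatible with given moments by the Christoffel function is classical [1]. We need a stable version of it, uniform in the number of moments and allowing $k$ arbitrary coordinates.

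### 1.4 Further description of the results

Put $w_m=\prod_{j=1}^m\frac{2j}{2j+1}$ and $\varepsilon_m=1-w_m$, so that
$$\varepsilon_0=0,\quad\varepsilon_1=\tfrac13,\quad\varepsilon_2=\tfrac7{15},\quad\varepsilon_3=\tfrac{19}{35},\quad\dots,\quad\varepsilon_m\uparrow1 .$$
For $s<n$, let $m\ge1$ be the integer with $\varepsilon_{m-1}<s/n\le\varepsilon_m$. With the convention $p/0=\infty$, define
$$\omega=\frac{\varepsilon_m-s/n}{s/n-\varepsilon_{m-1}},\qquad u=\operatorname{median}\Big\{p^{\frac1{2m-1}},\ (p/\omega)^{\frac1{2m}},\ p^{\frac1{2m+1}}\Big\},$$
$$V=\frac{m\,u}{(m+L)\wedge\log(ez_1)},\qquad a=\log\Big(1+\frac{n^2}{z_0^2\log n}\Big),\qquad b=\frac{z_0^2}{z_1^2\log(ez_1)} .$$
Our main result is that $\rho_\gamma^{*2}[k,\Delta]\asymp\mathcal R(k,\Delta)$, where $\mathcal R$ is given by the following table.

| $k$ | $\Delta$ | $\mathcal R(k,\Delta)$ |
|---|---|---|
| $k\le n/10$ | $\Delta\le K$ | $\mathcal R_0(k,\Delta)$ |
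| $k\le n/10$ | $K<\Delta<n-k$ | $nV$ |
| $k>n/10$ | $\Delta<n-k$ | $\Delta\Big(\dfrac{\log^2(en/\Delta)}{\log n}+a+b\Big)$ |
| any | $\Delta=n-k$ | $\infty$ |

**Dense alternatives.** Consider the second row with $m$ fixed. If $s/n$ tends to a point of $(\varepsilon_{m-1},\varepsilon_m)$, the rate is $np^{1/(2m)}/L$. In the window $|s/n-\varepsilon_m|\lesssim p^{1/(2m+1)}$ it is $np^{1/(2m+1)}/L$. For $k\le\sqrt n$ this gives:

| $s/n$ | $(0,\frac13)$ | $\frac13$ | $(\frac13,\frac7{15})$ | $\frac7{15}$ | $(\frac7{15},\frac{19}{35})$ | $\frac{19}{35}$ | … |
|---|---|---|---|---|---|---|---|
| $\rho_\gamma^{*2}$ | $n^{3/4}$ | $n^{5/6}$ | $n^{7/8}$ | $n^{9/10}$ | $n^{11/12}$ | $n^{13/14}$ | … |

The exponent $5/6$ of [4] is thus the exponent at the critical point, and not the one above it. Our constants do not depend on $m$, so the result holds down to a single zero coordinate, where the rate is $n^3$.

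**Dense null hypotheses.** If $\Delta\le K$ and a fixed proportion of the coordinates is zero, not knowing $\sigma$ costs nothing, even for $k$ of order $n$. This fails when zeros are rare. The term $a$ arises because a null parameter with less noise can imitate the alternative. The term $b$ arises because one with more noise can.

### 1.5 Notation and organization of the paper

We write $Z$ for a standard normal variable, $\phi_v$ for the density of $\mathcal N(0,v)$, $\phi=\phi_1$, $\Psi(t)=\mathbb P(|Z|>t)\le e^{-t^2/2}$, and $\operatorname{sinc}x=\sin(x)/x$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend at most on the error level. We assume that $n$ exceeds such a constant.

Let $h_j$ be the Hermite polynomials, orthonormal for $\phi$. The formula $\sqrt{j!}\,h_j(x)=\mathbb E(x+iZ)^j$ gives
$$\mathbb Eh_j(x+Z)=\frac{x^j}{\sqrt{j!}},\qquad \mathbb Eh_j(\sqrt v x+\sqrt{1-v}Z)=v^{j/2}h_j(x),\qquad |h_{2j}(x)|\le2^j\Big(1+\frac{x^{2j}}{\sqrt{(2j)!}}\Big).\tag{2}$$
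Put $c_j=h_{2j}(0)^2=\prod_{i\le j}\frac{2i-1}{2i}$ and $d_r=w_{r-1}-w_r$. By induction,
$$\sum_{j=0}^rc_j=\frac1{w_r},\qquad\frac1{2r+1}\le w_r^2\le\frac1{r+1},\qquad w_r^2c_r=\frac{2r}{2r+1}d_r\ge\frac1{(2r+1)^2}.\tag{3}$$
With $\bar z=z_1/n$, we have $m\le\bar z^{-2}\le2m+1$ and $\omega=(\bar z-w_m)/(w_{m-1}-\bar z)$. We also use
$$z_1\ge z_0/2\ \Longrightarrow\ b\log\frac{ez_0}{\Delta}\lesssim\frac{\log(ez_0/\Delta)}{\log(ez_0)}\le\frac{\log(en/\Delta)}{\log(en)}.\tag{4}$$

Section 2 treats testing, Section 3 treats estimation, and Section 4 discusses other noise distributions. The proofs are in the appendices.

## 2 Sparsity testing with unknown variance

### 2.1 Minimax lower bound

**Theorem 1.** *There are numerical constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $\gamma\le1/2$ and all $(k,\Delta)$,*
$$\rho_\gamma^{*2}[k,\Delta]\ge c\,\mathcal R(k,\Delta).$$

A signal passes for noise when its empirical distribution has nearly Gaussian moments. Under the alternative, this distribution must have an atom of size $\bar z$ at zero. The largest such atom compatible with $4m$ Gaussian moments is $w_m$, which explains the thresholds.

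### 2.2 Minimax upper bound

Let $N(t)=\#\{i:|Y_i|\le t\}$ and $M_{\theta,\sigma}(t)=\mathbb E_{\theta,\sigma}N(t)$. Fix a constant $A\ge1$. Call a pair $(\theta,\sigma)$ *plausible* if, with $z=n-\|\theta\|_0$, for all $t\ge0$,
$$|N(t)-M_{\theta,\sigma}(t)|\le A\big(\sqrt n\wedge M_{\theta,\sigma}(t)^{2/3}\big),\tag{P1}$$
$$N(t)\ge z\big(1-\Psi(t/\sigma)\big)-A\sqrt z\,\Psi(t/\sigma)^{1/4}.\tag{P2}$$
The test $T_k$ rejects when no plausible pair has $\|\theta\|_0\le k$. It does not depend on $\Delta$.

**Theorem 2.** *There are $A,C,n_0$, depending only on $\gamma$, such that for $n\ge n_0$ and all $(k,\Delta)$ the risk of $T_k$ is at most $\gamma$ whenever $\rho^2\ge C\mathcal R(k,\Delta)$.*

### 2.3 Detection problem ($k=0$)

**Theorem 3.** *Fix $m\ge1$, $\varepsilon\in(\varepsilon_{m-1},\varepsilon_m)$ and $x>0$. Let $k=0$, $\Delta/n\to\varepsilon$ and $\rho^2=xn^{1-1/(4m)}$. The minimax risk converges to $\Psi(\kappa x^{2m}/2)$, where*
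$$\kappa=\frac{2m+1}{2m}\binom{4m}{2m}^{-1/2}\frac{\varepsilon_m-\varepsilon}{\varepsilon-\varepsilon_{m-1}} .$$

The decisive statistic is the studentized Hermite moment of order $4m$. For $m=1$ it is the kurtosis statistic of [4].

## 3 Sparsity estimation

Define
$$\hat k=\min\{\|\theta\|_0:\ (\theta,\sigma)\text{ is plausible for some }\sigma>0\},$$
with $\hat k=n$ if there is no plausible pair. For $k<n$ the set $\{\hat k\le k\}$ is a projection of a $\sigma$-compact set, so $\hat k$ is measurable.

**Theorem 4.** *For $\alpha\in(0,1)$ there are $A,C,n_0$ such that the following holds for $n\ge n_0$, every $\theta\in\mathbb R^n$ and every $\sigma>0$. With probability at least $1-\alpha$, we have $\hat k\le\|\theta\|_0$ and*
$$D_k^2(\theta)\le C\sigma^2\,\mathcal R(k,\Delta)\quad\text{for all }(k,\Delta)\text{ with }k\ge\hat k\text{ and }k+\Delta\ge\|\theta\|_0 .$$

Since $T_k=\mathbf 1\{\hat k>k\}$, Theorem 2 follows by taking $\alpha=\gamma/2$.

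The bound cannot be improved at any $(k,\Delta)$ with $k+\Delta<n$. Suppose that an estimator $\tilde k$ satisfies $\tilde k\le\|\theta\|_0$ with probability at least $3/4$ for all parameters. By Theorem 1, there is a parameter with $\|\theta\|_0\le k+\Delta$ and $D_k^2(\theta)\ge c\sigma^2\mathcal R(k,\Delta)$ at which $\mathbb P(\tilde k\le k)>1/4$.

## 4 Discussion

### 4.1 Other noise distributions

Carpentier and Verzelen ask whether a polylogarithmic loss is necessary when the noise is only known to be sub-Gaussian. It is, even for symmetric noise of known variance.

**Proposition 1.** *Let $Y_i=\theta_i+\xi_i$, where the $\xi_i$ are i.i.d. with an unknown symmetric law such that $\mathbb E\xi_1^2=1$ and $\mathbb Ee^{\xi_1^2/4}\le2$. For $k\le n/2$ and $1\le\Delta\le n-k$, the squared minimax separation distance is of order*
$$\min\big\{\Delta\log(en/\Delta),\ \sqrt n+k\log(en/k)\big\},$$
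*where $k\log(en/k)=0$ for $k=0$.*

For $\Delta\ge k=n^\beta$ with $1/2<\beta<1$, this is $k\log n$, against $k/\log n$ for Gaussian noise. The lower bound moves a sparse signal into the noise, a device used for norm estimation in [6].

### 4.2 Remaining questions

We make no claim about the cost of computing $\hat k$. Sharp constants are obtained only in Theorem 3. We have not treated an unknown null mean.

## Appendix A. Proof of Theorem 1

**Step 1: Le Cam's method.** We construct two priors on $\theta$, each with its own noise level. Each gives probability at least $0.9$ to its hypothesis, and the two laws of $Y$ are within $0.2$ in total variation. Every test then has risk at least $0.6$. For i.i.d. coordinates with densities $f_0,f_1$, it suffices that $\chi^2:=\int(f_1-f_0)^2/f_0\le0.1/n$. The noise level under the alternative will always be at most one.

If $\Delta=n-k$, compare $\theta=0$, $\sigma^2=1+B^2$ with $\theta_i\sim\mathcal N(0,B^2)$, $\sigma=1$, and let $B\to\infty$. The first row of the table is (1). Steps 3 and 4 prove the second row, and Steps 5 and 6 prove the third.

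**Step 2: Nearly Gaussian laws with a large atom.**

**Lemma 1.** *For $r\ge1$ and $t\ge1$ there is a symmetric, finitely supported variable $X=X_{r,t}$ with*
$$\mathbb P(X=0)=W_r(t):=\big(1/w_{r-1}+c_r/t\big)^{-1},$$
*such that $\mathbb Eh_j(X)=0$ for $1\le j<4r$, and*
$$\mathbb Eh_{4r}(X)=(t-1)\binom{4r}{2r}^{-1/2},\qquad|\mathbb Eh_{2j}(X)|\le2^{j+1}t^{\,j-2r+1}\quad(j\ge 2r).$$

*Proof.* Take the symmetric tridiagonal matrix indexed by $\{0,\dots,2r\}$ with zero diagonal and off-diagonal entries $\sqrt1,\sqrt2,\dots,\sqrt{2r-1},\sqrt{2rt}$. Let $X$ follow its spectral measure at the first basis vector. The kernel of the matrix is spanned by a vector whose odd entries vanish and whose even entries have squares $c_0,\dots,c_{r-1},c_r/t$. This gives the atom.

Odd moments vanish. The moment $\mathbb EX^{2j}$ is a sum over Dyck paths of length $2j$ and height at most $2r$. An up-step to height $i<2r$ has weight $i$, and an up-step to height $2r$ has weight $2rt$. By the Hermite recurrence, $\mathbb EZ^{2j}$ is the same sum with $t=1$ and no height restriction.

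The moments therefore agree below order $4r$. At order $4r$ one path reaches height $2r$, and the difference is $(t-1)(2r)!$. A path has at most $j-2r+1$ up-steps to that height, so $\mathbb EX^{2j}\le t^{j-2r+1}(2j-1)!!$. Now apply (2). ∎

The function $W_r$ increases from $w_r$ to $w_{r-1}$, and
$$W_m\big(1+\tfrac{2m+1}{2m}\omega\big)=\bar z.\tag{5}$$

**Step 3: $k\le n/10$, $\Delta>K$ and $m\le C_0\log n$.** The constant $C_0$ is fixed in Step 4. Here $V\asymp mu/(m+L)$. If $m\le2$ and $u\le600p$, then $nV\lesssim K/L$ and (1) suffices. We exclude this case.

*Choice of the law.* Put $r=m-1$ if $(p/\omega)^{1/(2m)}<p^{1/(2m-1)}$, and $r=m$ otherwise. Then $r\ge1$. Let $\omega'=p/u^{2r}$. Checking the three cases of the median and using (5), we get
$$u\le\omega'\le1/u,\qquad W_r(1+\tfrac32\omega')\ge\bar z .$$
Take $t=1+3\omega'$ and $X=X_{r,t}$. Then $ut\le4$ and $t^2/\omega'\le16/u$. By (3),
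$$W_r(t)-\bar z\ge w_r^2c_r\,\frac{3\omega'}{2t^2}\ge\frac u{100r^2}.\tag{6}$$
Moreover $u^{2r}(t-1)=3p$ and $u^{2r+1}t^2\le16p$. Lemma 1 thus gives $u^j|\mathbb Eh_{2j}(X)|\le8^jp$ for $j\ge2r$.

Let $J=2r+\lceil L\rceil$ and $v=\eta ur/J\asymp V$, where $\eta$ is a small numerical constant. The numbers $\beta_j=v^j\mathbb Eh_{2j}(X)$ vanish for $1\le j<2r$, and $|\beta_j|\le p(8\eta r/J)^j$ for $j\geq 2r$.

*Use of the $k$ free coordinates.* Suppose that $k\ge\sqrt n$. On polynomials of degree at most $2J$, with the supremum norm on $I=[-\sqrt J/2,\sqrt J/2]$, define
$$\Lambda(P)=\sum_{j=2r}^J\beta_j\,P^{(2j)}(0)\big/\sqrt{(2j)!}\,.$$
V. Markov's coefficient bound [11] implies $|P^{(i)}(0)|\le d^i\sup_{[-1,1]}|P|$ when $\deg P\le d$. Since $\sqrt{(2j)!}\ge r^j$ for $j\ge2r$,
$$\|\Lambda\|\le\sum_{j\ge2r}|\beta_j|(16J/r)^j\le2p(128\eta)^{2r}.$$
By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure $H=H_+-H_-$ on $I$ with the same norm. As $\Lambda(1)=0$, both parts have the same mass $\tau\le p(128\eta)^{2r}$. If $k<\sqrt n$, take $H=0$ and $\tau=0$.

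Draw the coordinates independently from
$$\frac{\delta_0+H_+}{1+\tau}\ \text{ with }\sigma^2=1\quad(H_0),\qquad\frac{\mathrm{Law}(\sqrt vX)+H_-*\phi_v}{1+\tau}\ \text{ with }\sigma^2=1-v\quad(H_1).$$

*Distance between the two laws.* We have $f_0\ge\phi/(1+\tau)$ and
$$(1+\tau)(f_1-f_0)=\mathrm{Law}(\sqrt vX)*\phi_{1-v}-\phi-H*\phi .$$
If $k\ge\sqrt n$, then by (2) the right side integrates to zero against $h_0,\dots,h_{2J}$. For $i>2J$ we have $|\int x^idH|/\sqrt{i!}\le2\tau e^{-i/2}$. Parseval's identity gives
$$\chi^2\le2\sum_{j>J}\beta_j^2+8\tau^2\sum_{i>2J}e^{-i}\le C\eta^2p^2e^{-2L}\le C\eta^2/n .$$
If $k<\sqrt n$, then $\chi^2=\sum_{j\geq 2r}\beta_j^2\le C\eta^2p^2=C\eta^2/n$.

*Support of the priors.* Under the null prior $\mathbb E\|\theta\|_0\le n\tau\le k/10$, and Markov's inequality applies.

Under the alternative prior, (6) and $p\le u$ show that a coordinate vanishes with probability at least $\bar z+u/(200r^2)\ge\bar z+3/\sqrt n$. The last inequality uses $u>600p$ if $r=1$, and $u\ge n^{-1/6}$ with $r\le C_0\log n$ otherwise. By Chebyshev's inequality, $\|\theta\|_0\le s$ with probability at least $35/36$.

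If $r\ge2$, then $\mathbb EX^2=1$ and $\mathbb EX^4=3$, so $\mathbb P(X^2\ge1/4)\ge3/16$ by the Paley–Zygmund inequality. With probability tending to one, at least $n/6$ coordinates then satisfy $\theta_i^2\ge v/4$.

If $r=1$, then $X^2=1+2t$ with probability $1/(1+2t)\ge u/9\ge60p$. With probability tending to one, at least $k+n/(2+4t)$ coordinates satisfy $\theta_i^2\ge v(1+2t)$.

In both cases $D_k^2(\theta)\gtrsim nv\gtrsim nV$.

**Step 4: $k\le n/10$, $\Delta>K$ and $m>C_0\log n$.** Let $r=\lceil\log(ez_1)\rceil$, $X=X_{r,1}$ and $\lambda=100\bar z/w_r$. By (3), $\lambda\le1/10$ if $C_0$ is large. Let $v_0$ be a small constant and $v=v_0/\lambda^2$. Then $v\asymp m/\log(ez_1)\ge V$ and $\phi_v\ge\lambda\phi_{v_0}$.

Under $H_0$ take $\theta=0$ and $\sigma^2=1-v_0+v$. Under $H_1$ take $\sigma^2=1-v_0$ and the prior
$$\phi_v-\lambda\phi_{v_0}+\lambda\,\mathrm{Law}(\sqrt{v_0}X).$$
We have $f_0\ge\lambda\phi$ and $n\lambda\le100e^{2r}$. Hence
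$$n\chi^2\le n\lambda\sum_{j\ge2r}4^{j+1}v_0^{2j}\le0.1$$
for small $v_0$. The number of zeros is binomial with mean $100z_1$, so it is at least $z_1$ with probability at least $0.98$. Each coordinate exceeds $\sqrt v/2$ in absolute value with probability at least $1/2$. Thus $D_k^2(\theta)\gtrsim nv$ with probability tending to one.

**Step 5: $k>n/10$, the term $\Delta b$.** Here (1) gives $\rho_\gamma^{*2}\gtrsim\Delta\log^2(en/\Delta)/\log n$. This dominates $\Delta b$ if $z_0$ is bounded and, by (4), if $z_1\ge z_0/2$.

Otherwise put $k'=\lfloor z_0/9\rfloor\le k$ and $n'=z_0+k'$. For the triple $(n',k',\Delta)$ we have $k'\le n'/10$, $\Delta>k'\geq\sqrt{n'}$, $m\ge3$, $m\asymp(z_0/z_1)^2$ and $u\asymp1$. Steps 3 and 4 provide priors on $n'$ coordinates with squared separation $\gtrsim z_0b$.

Draw the other $k-k'$ means from $\mathcal N(0,B^2-\sigma^2)$, where $\sigma$ is the noise level of the hypothesis in question. These observations have the same law under both hypotheses. As $B\to\infty$, their means are the largest ones with probability tending to one, so the separation is preserved.

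**Step 6: $k>n/10$, the term $\Delta a$.** Let $\eta$ be a small constant. By (1) we may assume $a\log n\ge1/\eta$. Put $R^2=\eta a$, $v=R^2\wedge\frac12$ and $T^2=10\log n$, so that $RT\ge2$.

Under $H_1$, take $\sigma=1$ and set $z_1$ fixed coordinates to zero. Draw the other $s$ from the density $g(y)=\frac R{2y^2}\mathbf 1\{|y|\ge R\}$. Then $D_k^2(\theta)\ge\Delta R^2$.

For $x\geq0$, integrating over $y\in[x\vee R,\,(x\vee R)+\sqrt v]$ shows that
$$g*\phi_v(x)\ge ce^{-2R^2}\frac R{(|x|\vee R)^2}\ge\psi(x):=\frac{ce^{-2R^2}}{R}\operatorname{sinc}^2(x/R).$$
By symmetry this holds for all $x$. Let $\psi^\#=\frac\pi T\sum_{j\in\mathbb Z}\psi(j\pi/T)\delta_{j\pi/T}$. The Fourier transform of $\psi$ is supported in $[-T,T]$. By Poisson summation, $\psi^\#$ has the same transform on that interval, and in particular the same mass.

Under $H_0$, take $\sigma^2=1-v$. Draw the $z_1$ fixed coordinates from $\phi_v$ and the others from $g*\phi_v-\psi+\psi^\#$.

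Let $\varrho$ have Fourier transform $e^{-(1-v)y^2/2}\min\{1,(|y|-T+1)_+\}$. Each pair of corresponding marginals differs in $L^1$ by at most
$$\|(\psi^\#-\psi)*\varrho\|_1\le2\|\varrho\|_1\le2(\|\hat\varrho\|_2+\|\hat\varrho'\|_2)\le Ce^{-T^2/5}=Cn^{-2}.$$

Finally, $R^2e^{4R^2}\le\eta ae^{a/2}\le\eta(e^a-1)$. The atom of $\psi^\#$ at zero is therefore at least $cz_0/(n\sqrt\eta)\ge1000z_0/n$. Since $s>n/10$, the null prior has at least $z_0$ zeros with probability at least $0.98$. This completes the proof. ∎

## Appendix B. Proof of Theorem 4

The estimator is scale invariant, so we take $\sigma=1$.

**Step 1: A good event.** Let $\mathcal E$ be the event that $(\theta,1)$ satisfies (P1) and that, for $I$ equal to the support of $\theta$ and to its complement,
$$\big|\#\{i\in I:|\xi_i|>t\}-|I|\Psi(t)\big|\le A\sqrt{|I|}\,\Psi(t)^{1/4}\quad\text{for all }t\ge0.\tag{7}$$
For independent real variables $U_i$ and $F(t)=\#\{i:U_i\le t\}$, symmetrization and Doob's inequality give
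$$\mathbb E\sup_{t\le t_0}|F(t)-\mathbb EF(t)|^2\le16\,\mathbb EF(t_0).$$
Write $M=M_{\theta,1}$. Markov's inequality bounds the failure probabilities as follows.

- The bound $A\sqrt n$ in (P1) fails with probability at most $16A^{-2}$.
- The bound $AM^{2/3}$ fails on $\{2^j\le M\le2^{j+1}\}$, $j\geq0$, with probability at most $32A^{-2}2^{-j/3}$, and on $\{1/A\le M\le1\}$ with probability at most $16A^{-2/3}$.
- On $\{M\le1/A\}$ we have $N=0$, except with probability $1/A$.
- The bound (7) fails on $\{2^{-j-1}\le\Psi\le2^{-j}\}$ with probability at most $CA^{-2}2^{-j/2}$.

Hence $\mathbb P(\mathcal E)\ge1-\alpha$ for large $A$. On $\mathcal E$ the true pair is plausible, so $\hat k\le\|\theta\|_0$. Also $\max_i\xi_i^2\lesssim\log n$ by (7).

The rest of the proof is deterministic. Assume $\mathcal E$, and fix $(k,\Delta)$ as in the theorem with $s<n$. Choose a plausible pair $(\theta',\sigma')$ with $\|\theta'\|_0\le k$. Write $\sigma'^2=1+v$ and $M'=M_{\theta',\sigma'}$, and let $v_\pm$ be the positive and negative parts of $v$. We bound the coordinates of $\theta$ in terms of $v$, and then bound $v$.

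**Step 2: Comparing the two pairs.** Put $\tau=1\wedge\sigma'$ and
$$\mu=\sum_i\mathcal N(\theta_i,v_-),\qquad\nu=\sum_i\mathcal N(\theta_i',v_+).$$
If $f$ is smooth, even and bounded, with $f'\in L^1$, integration by parts gives
$$\int f*\phi_{\tau^2}\,d(\mu-\nu)=-\int_0^\infty f'\,(M-M').\tag{8}$$
By (P1), $|M-M'|\le2A\sqrt n$. We use two kinds of test function.

First, let $g$ be even, bounded on $\mathbb R$ and entire of exponential type at most $T$, with $g'\in L^1$. Bernstein's inequality [2, Chapter 11] states that differentiating a function of this type multiplies its $L^1$ and $L^\infty$ norms by at most $T$. So $f=\sum_j(-\tau^2/2)^jg^{(2j)}/j!$ satisfies $f*\phi_{\tau^2}=g$ and $\|f'\|_1\le e^{T^2/2}\|g'\|_1$. Thus
$$\Big|\int g\,d(\mu-\nu)\Big|\le A\sqrt n\,e^{T^2/2}\|g'\|_1.\tag{9}$$

Second, let $g_T(x)=e^{-x^2/4}\operatorname{sinc}^2(Tx)$, so that $g_T(0)=1$ and $\int g_T\le\pi/T$. Put $f_T(x)=\mathbb Eg_T(x+i\tau Z)$. By the mean value property, $f_T*\phi_{\tau^2}=g_T$. Both $\operatorname{sinc}$ and its derivative are bounded by $e^{|y|}$ at $x+iy$, and $2T|y|\le y^2/8+8T^2$. Therefore
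$$|f_T(x)|+|f_T'(x)|\le Ce^{9T^2}e^{-x^2/5}.\tag{10}$$

**Step 3: The coordinates of $\theta$.** Let $Q=K+n\min(1,Lv_+)$ and $q_0=CKe^{-L/2}$, with $C$ large.

**Lemma 2.** *For $1\le q\le\Delta$,*

*(a) $\theta_{(k+q)}^2\lesssim\log\frac{e(s+Q)}q+v_+\log\frac{ez_0}q$;*

*(b) if $q>q_0$, then $\theta_{(k+q)}^2\lesssim\big(\frac1L+v_-\big)\log^2\big(e+\frac Qq\big)+v_+\log\frac{ez_0}q$.*

*Moreover,*

*(c) $\sum_i\min(1,L\theta_i^2)\lesssim Q$.*

*Proof.* (a) If $|\theta_{(k+q)}|>2t$, then (7) gives
$$n-N(t)\ge k+q+(n-2s)\Psi(t)-2A\sqrt n\,\Psi(t)^{1/4}.$$
The positive part of the right side of (P2) is nondecreasing in $z$. Hence
$$n-N(t)\le k+z_0\Psi(t/\sigma')+A\sqrt{z_0}\,\Psi(t/\sigma')^{1/4}.$$
For $v\le1$ we have $\Psi(t/\sigma')-\Psi(t)\le Cv_+e^{-t^2/16}$, so $q\lesssim(s+Q)e^{-t^2/16}$. For $v>1$ we have $Q\ge n$ and $q\lesssim z_0e^{-t^2/(16v)}+ne^{-t^2/8}$. Solving for $t$ proves (a).

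(b) Let $j=\lceil\log(32(1+Q/q))\rceil$, $R_1=12j/\sqrt L$ and $R_2^2=2v_+\log(4z_0/q)$. Define
$$\psi(x)=\operatorname{sinc}^{2j}\Big(\frac{\sqrt Lx}{4j}\Big),\qquad\chi=\frac{\mathbf 1_{[-R_1-R_2,R_1+R_2]}*\psi}{\int\psi},\qquad G=(1-\psi)(1-\chi).$$
Outside $[-R_1,R_1]$ we have $\psi\le e^{-j}$. The proportion of the mass of $\psi$ lying there is at most $3e^{-j}$, because $\int_{|y|\ge3}y^{-2j}dy\le6\cdot9^{-j}$ and $\int\operatorname{sinc}^{2j}\ge2(0.7)^j$. So $0\le G\le1$, and
$$G(x)\le3e^{-j}\min(1,Lx^2)\ \text{ for }|x|\le R_2,\qquad G(x)\ge1-4e^{-j}\ \text{ for }|x|\ge2R_1+R_2 .$$
The function $G$ has type at most $\sqrt L$, and $\|G'\|_1\le\|\psi'\|_1+2\le C$.

Since $\theta'$ has at least $z_0$ zeros, $\int G\,d\nu\le k+3e^{-j}Q+q/4$. Suppose that $|\theta_{(k+q)}|\ge2R_1+R_2+\sqrt{2jv_-}$. Then $\int G\,d\mu\ge(k+q)(1-5e^{-j})$. As $8e^{-j}(Q+q)\le q/4$, inequality (9) gives $q\lesssim\sqrt ne^{L/2}=eKe^{-L/2}$. This contradicts $q>q_0$.

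(c) Apply (9) to $G(x)=1-\operatorname{sinc}^2(\sqrt Lx/2)\asymp\min(1,Lx^2)$. We have $\int G\,d\nu\le Q$, and the error term is $O(K)$. Also $|\theta_i+\sqrt{v_-}Z|\ge|\theta_i|$ with probability at least $1/2$. ∎

**Step 4: The case $v<0$.**

**Lemma 3.** *Either $v_-\lesssim1/\log n$, or $k>n/10$ and $\theta_{(k+1)}^2\lesssim a$.*

*Proof.* Assume $v<0$. If $z_0\le n^{3/4}$, Lemma 2(a) gives $\theta_{(k+1)}^2\lesssim\log n\lesssim a$.

Otherwise take $T^2=(\log n)/108$ and suppose that $v_-T^2\ge32$. Put $G=g_T*\phi_{v_-}$. By (8) and (10),
$$z_0\le\int g_T\,d\nu\le\sum_iG(\theta_i)+Cn^{7/12}\le\sum_iG(\theta_i)+z_0/4 .$$
We have $G\le\pi/(T\sqrt{2\pi v_-})\le1/4$. For $|x|\ge R$, split the convolution according to whether the argument of $g_T$ exceeds $R/2$ in absolute value. Since $v_-\le1$, this gives $G(x)\le Ce^{-R^2/16}/(TR)$.

Because $ae^a\ge e^a-1$, the last bound is at most $z_0/(4n)$ when $R^2=Ca$ with $C$ large. Hence at least $2z_0$ coordinates lie in $(-R,R)$. This forces $k\ge n/2$ and $|\theta_{(k+1)}|\le R$. ∎

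**Step 5: The case $v>0$, a first bound.**

**Lemma 4.** *We have $v_+\lesssim m/\log(ez_1)$. Moreover, either $v_+\lesssim b$ or $\theta_{(k+1)}^2\lesssim a+b$.*

*Proof.* Assume $v>0$. If $\psi$ is a positive mixture of translates of $\phi_w$, then $\psi(x+y)+\psi(x-y)\ge2e^{-y^2/(2w)}\psi(x)$. Hence
$$\int_{x-r}^{x+r}\psi\ge r\psi(x)\qquad\text{for }0\le r\le\sqrt w.\tag{11}$$
Note also that $a+b\gtrsim\log n$ when $z_1\le\sqrt n$. To see this, distinguish $z_0\le n^{3/4}$ from $z_0>n^{3/4}$.

*Case 1: $z_1$ exceeds a large constant.* Put $T^2=\log(ez_1)/108$. By (P1), $|M-M'|\le2A(M\vee M')^{2/3}$. This implies $M\vee M'\le2(M\wedge M')+C$, and then
$$|M-M'|\lesssim z_1^{-1/3}(M\wedge M')+z_1^{2/3}.$$
For $r\ge0$ let $E_r(x)=e^{-(|x|-r)_+^2/7}$. The Gaussian tail bound gives
$$\int_0^\infty e^{-(t-r)^2/5}\,\mathbb P(|x+Z|\le t)\,dt\lesssim E_r(x).$$
So if $f$ is as in (8) and $|f'(t)|\lesssim z_1^{1/12}e^{-(t-r)^2/5}$ for $t\ge0$, then
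$$\Big|\int f*\phi\,d(\mu-\nu)\Big|\lesssim z_1^{3/4}+z_1^{-1/4}\min\Big\{\int E_r\,d\mu,\int E_r\,d\nu\Big\}.\tag{12}$$

Apply (12) with $f=f_T$ and $r=0$. Since $\int g_T\,d\mu\ge z_1$, the function $\tilde g=g_T+Cz_1^{-1/4}E_0$ satisfies
$$\int\tilde g\,d\nu\ge z_1/2,\qquad\int\tilde g(x)\,dx\lesssim1/T.$$
The density of $\nu$ is at most $n/\sqrt v$. Thus $v\lesssim n^2/(z_1T)^2$, which is the first claim.

Now let $r\le\sqrt v$ and $G=\mathbf 1_{[-r,r]}*\tilde g$. By (11) applied to $\tilde g*\nu$, we have $\int G\,d\nu\ge rz_1/2$. Also $\tilde g=\tilde f*\phi$ with $|\tilde f(x)|\lesssim z_1^{1/12}e^{-x^2/5}$. Therefore (12) applies to $f=\mathbf 1_{[-r,r]}*\tilde f$ and gives
$$rz_1/2\le\sum_i\tilde G(\theta_i)+Cz_1^{3/4},\qquad\tilde G=G+Cz_1^{-1/4}E_r .$$
We have $\tilde G\lesssim1/T$ everywhere, and $\tilde G(x)\lesssim e^{-R^2/8}/(T^2R)$ for $|x|\ge r+R$. Choose $R^2=4\log(1+n^2/(z_0T)^2)$. Then the last bound is $\lesssim z_0/(nT)$. Moreover $R^2\lesssim a$ if $z_1\ge\sqrt n$, and $R^2\lesssim\log n\lesssim a+b$ otherwise.

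If $|\theta_{(k+1)}|>r+R$, fewer than $z_0$ coordinates lie in $[-r-R,r+R]$. It follows that $rz_1\le C_1z_0/T$, with $C_1$ independent of $r$. Take $r=2C_1z_0/(z_1T)\asymp\sqrt b$. Then either $v<r^2$ or $|\theta_{(k+1)}|\le r+R$, which is the second claim.

*Case 2: $z_1$ is bounded.* By (P2) for the true pair, $N(t_0)\ge1$ for a constant $t_0$. By (P1), $M'(t_0)\ge c$. So the density $\psi$ of $\sum_i\mathcal N(\theta_i',\sigma'^2)$ is at least $c'$ somewhere in $[-t_0,t_0]$. Since $\psi\le n/\sigma'$, we get $v\lesssim n^2\asymp m$.

Take $r=Cz_0$ with $C$ large. If $\sigma'<r$, then $v\lesssim b$. Otherwise (11) gives $M'(2r)\ge c'r$, and (P1) gives $N(2r)\ge z_0$. Thus $\theta_{(k+1)}^2\lesssim z_0^2+\log n\lesssim a+b$. ∎

**Step 6: The case $v>0$, the sharp bound.**

**Lemma 5.** *We have $v_+\lesssim V$.*

*Proof.* Let $P_r=w_r\sum_{j\le r}h_{2j}(0)h_{2j}$. By (3), $P_r(0)=1$ and $\mathbb EP_r(Z)^2=\mathbb E[P_{r-1}(Z)P_r(Z)]=w_r$. For $\lambda\in[0,1]$, the polynomial $P=(1-\lambda)P_{r-1}+\lambda P_r$ therefore satisfies
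$$P(0)=1,\qquad\mathbb EP(Z)^2=w_{r-1}-(2\lambda-\lambda^2)d_r\le w_{r-1}-\lambda d_r.\tag{13}$$

Assume $v>0$. Put $T^2=m+L$, $\delta=T/(4m+6)$ and $\zeta=\min(1,vT^2/m)$. For $r\in\{m,m+1\}$ and $\zeta\le\lambda\le1$, consider
$$g(x)=P(x/\sqrt v)^2\operatorname{sinc}^{4m+6}(\delta x),$$
which has type at most $T$. Since $1/(v\delta^2)\le100m/\zeta$, inequality (2) gives, for $j\le m+1$,
$$|h_{2j}(x/\sqrt v)|\operatorname{sinc}^{2m+2}(\delta x)\le2^j\Big(1+\frac{(100m/\zeta)^j}{j!}\Big)\le C^m\zeta^{-j}.$$
Hence $0\le g(x)\le C^m\lambda^2\zeta^{-2r}\operatorname{sinc}^2(\delta x)$. By Bernstein's inequality, also $\|g'\|_1\le C^m\lambda^2\zeta^{-2r}$.

Now $\int g\,d\mu\ge z_1$, while $\int g\,d\nu\le n\mathbb EP(Z)^2+k\|g\|_\infty$. Moreover $\sqrt ne^{T^2/2}\le C^mK$. So (9) and (13) yield
$$\bar z\le w_{r-1}-\lambda d_r+C^mp\,\lambda^2\zeta^{-2r}.\tag{14}$$
We use (14) three times, absorbing $1/d_r\le(2r+1)^2$ into $C^m$.

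- Take $r=m+1$ and $\lambda=\zeta$. Since $\bar z\ge w_m$, we get $\zeta^{2m+1}\le C^mp$.
- If $\omega\le1$, take $r=m$ and $\lambda=1$. Since $\bar z-w_m=d_m\omega/(1+\omega)$, we get $\zeta^{2m}\le C^mp/\omega$.
- If $\omega>1$, take $r=m$ and $\lambda=\max\{\zeta,2/(1+\omega)\}$. Since $w_{m-1}-\bar z\le\lambda d_m/2$, we get $\zeta^{2m}\le C^mp\lambda$. So $\zeta^{2m-1}\le C^mp$ or $\zeta^{2m}\le C^mp/\omega$.

Taking roots gives $\zeta\le C_2u$, with $C_2$ independent of $m$. If $C_2u<1$, then $v=\zeta m/(m+L)\le C_2V$. Otherwise Lemma 4 gives $v\lesssim m/\log(ez_1)\le C_2V$. ∎

**Step 7: Conclusion.** We have $D_k^2(\theta)=\sum_{q\le\Delta}\theta_{(k+q)}^2$. We repeatedly use $\sum_{q\le x}\log^2(ex/q)\lesssim x$.

*Case 1: $k\le n/10$ and $\Delta\le K$.* Here $s\le2K\le n/5$, so $m=1$, $u\le4p$ and $V\lesssim p/L$. Lemmas 3 and 5 give $v_-\lesssim1/L$, $v_+\lesssim p/L$ and $Q\lesssim K$.

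Put $\ell_q=\log(eK/q)$. Then $v_+\log(en/q)\lesssim\ell_q/L$. Lemma 2 bounds $\theta_{(k+q)}^2$ by $C\ell_q$ for all $q$, and by $C\ell_q^2/L$ for $q>q_0$. For $q\le q_0$ we have $\ell_q\gtrsim L$, so the second bound holds there too. Summing gives $D_k^2(\theta)\lesssim\mathcal R_0(k,\Delta)$.

*Case 2: $k\le n/10$ and $\Delta>K$.* The definition of $u$ gives $u\ge\sqrt{ps/n}$, and thus $nV\ge\sqrt{Ks}/(2L)$. By Lemmas 3 and 5, $v_-\lesssim1/L$, $v_+\lesssim V$ and $Q/L\lesssim nV$.

By Lemma 2(c), the coordinates with $\theta_i^2\le1/L$ contribute $\lesssim Q/L$, and there are at most $CQ$ others. To those we apply Lemma 2(a) if $q\le q_0$ and Lemma 2(b) otherwise. The terms containing $v_+$ sum to $\lesssim nV$. The other terms from (b) sum to $\lesssim Q/L$. The other terms from (a) sum to at most
$$C\sum_{q\le q_0}\sqrt{(s+Q)/q}\lesssim e^{-L/4}\big(\sqrt{Ks}+Q\big)\lesssim nV.$$

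*Case 3: $k>n/10$.* If $\theta_{(k+1)}^2\lesssim a+b$, we are done. Otherwise Lemmas 3 and 4 give $v_-\lesssim1/\log n$ and $v_+\lesssim b$. Here $L\asymp\log n$, $Q\asymp n$ and $q_0\lesssim n^{3/4}$. So Lemma 2 gives
$$D_k^2(\theta)\lesssim\Delta\frac{\log^2(en/\Delta)}{\log n}+\Delta b\log\frac{ez_0}\Delta .$$
If $\Delta\ge z_0/2$, the last logarithm is bounded. Otherwise the second term is dominated by the first, by (4). ∎

## Appendix C. Remaining proofs

### C.1 Proof of Theorem 3

Here $\omega$ denotes its limiting value, and $\vartheta=\kappa x^{2m}$.

**Lower bound.** Fix $t>1+\frac{2m+1}{2m}\omega$ and $x'>x$, and put $v=x'n^{-1/(4m)}$. Draw the coordinates as $\sqrt vX_{m,t}$, with noise variance $1-v$. By (5) and the law of large numbers, the alternative holds with probability tending to one.

By Lemma 1 and (2), the density of one observation with respect to $\phi$ is $1+n^{-1/2}(\vartheta'h_{4m}+o(1))$ in $L^2(\phi)$, where $\vartheta'=x'^{2m}(t-1)\binom{4m}{2m}^{-1/2}$. The log-likelihood ratio thus converges under the null to $\mathcal N(-\vartheta'^2/2,\vartheta'^2)$. The optimal sum of errors tends to $\Psi(\vartheta'/2)$. Let $\vartheta'\downarrow\vartheta$.

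**Upper bound.** Put $\hat\sigma^2=\|Y\|_2^2/n$ and $\hat S_j=n^{-1/2}\sum_ih_j(Y_i/\hat\sigma)$. Compute $\hat k$ at level $\alpha$. Reject if $\hat k>0$, if $\hat S_{4m}>\vartheta/2$, or if $|\hat S_j|>\log n$ for some even $j$ with $4\le j<4m$.

Take $\sigma=1$ and any sequence of alternatives. If $\mathcal E\cap\{\hat k=0\}$ is empty, the type II error is at most $\alpha$. Otherwise Appendix B gives $v:=\|\theta\|_2^2/n\to0$ and $\theta_{(q)}^2\lesssim\log(en/q)$. Hence $n^{-1}\sum_i|\theta_i|^j\to0$ for every $j\geq1$.

Let $X$ follow the empirical law of the $\theta_i/\sqrt v$, and put $S_j=n^{-1/2}\sum_ih_j(Y_i/\sqrt{1+v})$. The variance of $S_j-n^{-1/2}\sum_ih_j(\xi_i)$ tends to zero. So by (2), for $j\geq1$,
$$S_j=\sqrt n\Big(\frac v{1+v}\Big)^{j/2}\mathbb Eh_j(X)+n^{-1/2}\sum_ih_j(\xi_i)+o_P(1).$$
Since $\mathbb Eh_2(X)=0$, we have $\hat\sigma^2=(1+v)(1+\delta)$ with $\delta=O_P(n^{-1/2})$.

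The polynomial $(1+\delta)^{j/2}h_j(y/\sqrt{1+\delta})$ equals $h_j(y)$ plus a fixed linear combination of the terms $\delta^ih_{j-2i}(y)$, $i\ge1$. Also $S_0=\sqrt n$, and $S_i=o_P(\sqrt n)$ for $i\ge1$. Hence $\hat S_j=(1+o_P(1))S_j+o_P(1)$ for even $j\ge4$. The same argument applies to $\theta=0$, so the type I error is at most $\alpha+\Psi(\vartheta/2)/2+o(1)$.

Under the alternative, $v\ge xn^{-1/(4m)}$. Pass to a subsequence. If $|\mathbb Eh_j(X)|$ stays away from zero for some even $j$ with $4\le j<4m$, the test rejects with probability tending to one.

Otherwise all these moments tend to zero. Use $P$ from (13) with $r=m$ and $\lambda=1/(1+\omega)$. The coefficient of $h_{4m}$ in $P^2$ is $\lambda^2w_m^2c_m\binom{4m}{2m}^{1/2}$. Since $\mathbb EP(X)^2\ge\bar z\to w_{m-1}-\lambda d_m$, we obtain
$$\lambda^2w_m^2c_m\binom{4m}{2m}^{1/2}\mathbb Eh_{4m}(X)\ge(\lambda-\lambda^2)d_m-o(1).$$
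By (3), this says that $\mathbb Eh_{4m}(X)\ge\kappa-o(1)$. The type II error is then at most $\Psi(\vartheta/2)/2+o(1)$. Let $\alpha\downarrow0$. ∎

### C.2 Proof of Proposition 1

**Lower bound.** Gaussian noise belongs to the class, so the known-variance bound gives a lower bound of order $\log n$. Let $l\le\Delta\wedge(n/10)$ be an integer larger than a suitable constant. It suffices to prove a bound of order $l\log(en/l)$ in two cases: (i) $l\le k$, and (ii) $l\log(en/l)\le\sqrt n$.

Put $k'=l$ in case (i) and $k'=0$ in case (ii). Draw $k-k'$ means from $\mathcal N(0,B^2)$ and let $B\to\infty$. These observations become uninformative, which leaves a problem with null sparsity $k'$ on $n'\ge n/2$ coordinates.

Let $R^2=\eta\log(en/l)$ with $\eta$ small. Let $U$ be symmetric, of modulus $R$ with probability $3l/(2n')$ and zero otherwise. Let $U'$ be symmetric, of modulus $\sqrt3R$ with probability $l/(2n')$ and zero otherwise. They have the same variance $v<1$. Since $\mathbb Ee^{(x+Z)^2/4}=\sqrt2e^{x^2/2}$, both $U+\sqrt{1-v}Z$ and $U'+\sqrt{1-v}Z$ are admissible noise laws.

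In case (i), use signal $U'$ and noise $U+\sqrt{1-v}Z$ under $H_0$, and exchange $U$ and $U'$ under $H_1$. The two laws of $Y$ coincide.

In case (ii), use signal $0$ and noise $U'+\sqrt{1-v}Z$ under $H_0$, and signal $U'$ and noise $Z$ under $H_1$. The total variation distance is at most $C\sqrt n\,v\le C\eta$.

In both cases, Chebyshev's inequality shows that the priors satisfy their hypotheses with probability at least $0.9$, with squared separation $\gtrsim lR^2$.

**Upper bound.** Accept if
$$\sum_{i>k}Y_{(i)}^2\le n+A\sqrt n\qquad\text{and}\qquad\sum_{i>k}e^{Y_{(i)}^2/4}\le An.$$
Let $I_0$ and $I$ index the $n-k$ coordinates of smallest modulus of $\theta$ and of $Y$, respectively. For large $A$, with probability at least $1-\gamma/2$,
$$\big|\|\xi\|_2^2-n\big|\le A\sqrt n,\qquad\sum_ie^{\xi_i^2/4}\le An,\qquad|\langle\theta_{I_0},\xi\rangle|\le A\|\theta_{I_0}\|_2 .$$
On this event the test accepts under $H_0$.

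Suppose that it accepts. Then $Y_{(k+q)}^2$ and $\xi_{(q)}^2$ are both at most $4\log(An/q)$. Since $|\theta_{(k+2q-1)}|\le|Y_{(k+q)}|+|\xi_{(q)}|$, we get $D_k^2(\theta)\lesssim\Delta\log(en/\Delta)$.

Next put $D=\|\theta_I\|_2\ge D_k(\theta)$ and $E=k\log(en/k)$. Any $2k$ coordinates of $\xi$ have squared norm at most $CE$. The vector $\theta_I-\theta_{I_0}$ is $2k$-sparse with norm at most $2D$. Therefore
$$n+A\sqrt n\ge\|Y_I\|_2^2\ge D^2-CD(1+\sqrt E)+n-A\sqrt n-CE,$$
and so $D_k^2(\theta)\lesssim\sqrt n+E$. ∎
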